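\documentclass[11pt,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newcommand{\ground}{\operatorname{\sf ground}}
\newcommand{\lfp}{\operatorname{\sf lfp}}
\newcommand{\gfp}{\operatorname{\sf gfp}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\CW}{\operatorname{CW}}
\newcommand{\CGL}{\operatorname{CGL}}
\newcommand{\up}{\!\uparrow\!}

\begin{document}

\pagestyle{plain}
\mainmatter

\title{A Short Proof of the Characterizations of the Maximally Circular
Well-Founded Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In \cite{Hit05}, Hitzler characterized the maximally circular well-founded
model of a normal logic program by level mappings and as an alternating
fixed point. We give a short proof of both characterizations which relies
only on the Knaster-Tarski theorem. Its central step identifies the
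alternating fixed point by a few inclusions between sets, without ordinals
or level mappings. We also observe that the operator defining the model need
not be monotonic and need not have a least fixed point. The theorem is
therefore proved for the limit of the iterates of this operator, which is
the object used in \cite{Hit05}. This limit is shown to be the least fixed
point whenever there is one.
\end{abstract}

\section{Introduction}

The well-founded model of a normal logic program can be described in three
ways: by iterating an operator built from unfounded sets \cite{GRS91}, as
the alternating fixed point of the Gelfond-Lifschitz operator
\cite{GL88,Gel89}, and as the greatest model admitting a certain kind of
level mapping \cite{HW05}. In each description, an atom whose only support
is a positive loop becomes false. Hitzler \cite{Hit03,Hit05} studied the
opposite convention, under which such an atom becomes true. He called the
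result the \emph{maximally circular well-founded model}, and his main
theorem says that the counterparts of the three descriptions agree.

The proof in \cite{Hit05} first establishes the characterization by level
mappings, and then deduces the alternating fixed point characterization from
it. Most of the work lies in the second step. It uses a transfinite
alternating sequence, a second level mapping into lexicographically ordered
pairs of ordinals, a separate theorem on level mappings for definite
programs, and several further inductions.

We will take the two parts in the opposite order, and need none of these
devices. Let $\Gamma$ be the maximally circular version of the
Gelfond-Lifschitz operator. Consider an interpretation which is closed under
the rules for deriving true and false atoms, and let $X$ be its true atoms
and $Y$ its non-false atoms. The two closure conditions give
$\Gamma(Y)\subseteq X$ and $Y\subseteq\Gamma(X)$. Hence
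$Y\subseteq\Gamma^2(Y)$, and the Knaster-Tarski theorem shows that the
interpretation contains the alternating fixed point. Since the alternating
fixed point is itself closed, it is the least closed interpretation. The
characterization by level mappings then follows by the method of
\cite{HW05}.

One point in the original statement needs correction. The model is
introduced in \cite{Hit05} as the least fixed point of an operator $\CW_P$,
but for the program $p\gets p$ this operator has no least fixed point. The
proof given there works with the limit of the iterates of $\CW_P$ from the
empty set. We will show, for every normal program, that this limit exists
and has both asserted characterizations, and that it is the least fixed
point of $\CW_P$ whenever a least fixed point exists.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:alt}
introduces the alternating fixed point. The theorem is proved in Section
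\ref{sec:main}. We discuss earlier work in Section \ref{sec:related} and
conclude in Section \ref{sec:conc}.

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $P$ is a \emph{normal logic program}, that is, a finite set of
first-order clauses
\[
A\gets A_1,\dots,A_n,\lnot B_1,\dots,\lnot B_m\qquad(n,m\geq 0).
\]
Its Herbrand base $B_P$ is countable and may be infinite. From now on,
\emph{clause} means a member of the set $\ground(P)$ of ground instances of
$P$, and all atoms and literals are ground. For $X\subseteq B_P$ we put
$\lnot X=\{\lnot A\mid A\in X\}$.

Let $I$ be any set of literals. A literal is \emph{true} in $I$ if it
belongs to $I$, and \emph{false} in $I$ if its complement does. We write
\[
I^+=\{A\in B_P\mid A\in I\},\qquad
I^\diamond=\{A\in B_P\mid \lnot A\notin I\}
\]
for the sets of true and of non-false atoms. Thus $I\subseteq J$ if and only
if $I^+\subseteq J^+$ and $J^\diamond\subseteq I^\diamond$. We call $I$ an
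\emph{interpretation} if it is consistent, i.e. if $I^+\subseteq
I^\diamond$. An interpretation is a \emph{model} of $P$ if it contains the
head of every clause whose body literals it contains. An \emph{$I$-partial
level mapping} for an interpretation $I$ is a mapping $l$ from the atoms
which are true or false in $I$ into a countable ordinal. We put $l(\lnot
A)=l(A)$.

For $X,Y\subseteq B_P$, let $T(X,Y)$ be the set of heads of those clauses
for which all $A_i$ lie in $X$ and all $B_j$ lie outside $Y$. Then $T$ is
monotonic in $X$ and antitonic in $Y$. In the notation of \cite{Hit05},
$T(\cdot,Y)$ is the immediate consequence operator $T^+_{P/Y}$ of the
Gelfond-Lifschitz reduct $P/Y$.

As in \cite{Fit85}, let $F_P(I)$ be the set of atoms $A$ such that every
clause with head $A$ has a body literal which is false in $I$. A clause has
no such literal exactly when all $A_i$ lie in $I^\diamond$ and all $B_j$ lie
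outside $I^+$. Therefore
\begin{equation}\label{eq:F}
F_P(I)=B_P\setminus T(I^\diamond,I^+).
\end{equation}

The \emph{iterates} of an operator $f$ on sets are $f\up 0=\emptyset$,
$f\up(\alpha+1)=f(f\up\alpha)$, and
$f\up\lambda=\bigcup_{\alpha<\lambda}f\up\alpha$ for limit ordinals
$\lambda$. The only result we will use without proof is the Knaster-Tarski
theorem \cite{Tar55}, together with its standard iterative form.

\begin{theorem}\label{theo:kt}
A monotonic operator $f$ on the subsets of a countable set has a least fixed
point $\lfp(f)$ and a greatest fixed point $\gfp(f)$. If $f(Z)\subseteq Z$
then $\lfp(f)\subseteq Z$, and if $Z\subseteq f(Z)$ then
$Z\subseteq\gfp(f)$. The iterates of $f$ increase, and they equal $\lfp(f)$
from some countable ordinal on.
\end{theorem}

\section{The Maximally Circular Alternating Fixed Point}\label{sec:alt}

Following \cite{Hit05}, let $\CGL_P(Y)=\gfp(T(\cdot,Y))$ for $Y\subseteq
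B_P$. We abbreviate $\CGL_P$ by $\Gamma$. By Theorem \ref{theo:kt},
\begin{equation}\label{eq:coind}
\Gamma(Y)=T(\Gamma(Y),Y),\qquad\text{and}\qquad
Z\subseteq T(Z,Y)\ \text{ implies }\ Z\subseteq\Gamma(Y).
\end{equation}
The following facts are standard, and we prove them for completeness.

\begin{proposition}\label{prop:alt}
The operator $\Gamma$ is antitonic, so that $L=\lfp(\Gamma^2)$ and
$G=\gfp(\Gamma^2)$ exist. We have $\Gamma(L)=G$ and $\Gamma(G)=L$, and
$M=L\cup\lnot(B_P\setminus G)$ is a model of $P$.
\end{proposition}

\begin{proof}
If $Y\subseteq Y'$, then $\Gamma(Y')=T(\Gamma(Y'),Y')\subseteq
T(\Gamma(Y'),Y)$, so $\Gamma(Y')\subseteq\Gamma(Y)$ by (\ref{eq:coind}). On
the set of fixed points of $\Gamma^2$, the operator $\Gamma$ is thus an
order-reversing involution, and it exchanges the least and the greatest
element. Since $M^+=L\subseteq G=M^\diamond$, the set $M$ is consistent. The
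heads of the clauses whose body literals all lie in $M$ form the set
$T(L,G)$, which equals $L$ by (\ref{eq:coind}). \qed
\end{proof}

We keep the notation $L$, $G$, $M$ for the rest of the paper, and record
that
\begin{equation}\label{eq:LG}
L=T(L,G)\qquad\text{and}\qquad G=T(G,L).
\end{equation}

\section{The Maximally Circular Well-Founded Model}\label{sec:main}

The next two definitions are due to Hitzler \cite{Hit05}.

\begin{definition}\label{def:cw}
Let $I$ be a model of $P$ with an $I$-partial level mapping $l$. Then $P$
\emph{satisfies} (CW) \emph{with respect to $I$ and $l$} if the following
hold.
\begin{enumerate}[(Fii)]
\item[(Ci)] Every atom $A\in I$ is the head of a clause $A\gets
A_1,\dots,A_n,\lnot B_1,\dots,\lnot B_m$ whose body literals all lie in $I$,
with $l(A_i)\leq l(A)$ and $l(B_j)<l(A)$ for all $i$ and $j$.
\item[(Fii)] If $\lnot A\in I$, then every clause with head $A$ has a body
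literal $K$ which is false in $I$ and has $l(K)<l(A)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:self}
A set $S\subseteq B_P$ is \emph{self-founded} with respect to an
interpretation $I$ if $S\cup I$ is consistent and every $A\in S$ is the head
of a clause each of whose body literals is true in $I$ or is an atom in $S$.
In symbols, the second condition reads
\begin{equation}\label{eq:self}
S\subseteq T(I^+\cup S,I^\diamond).
\end{equation}
The union $S_P(I)$ of all self-founded sets is the greatest self-founded
set, and we put $\CW_P(I)=S_P(I)\cup\lnot F_P(I)$.
\end{definition}

It is stated in \cite{Hit05} that $\CW_P$ is monotonic. However, the
consistency of $S\cup I$ can be lost when $I$ grows.

\begin{example}\label{ex:loop}
Let $P$ consist of the clause $p\gets p$. Then
$\CW_P(\emptyset)=\CW_P(\{p\})=\{p\}$, while $\CW_P(\{\lnot p\})=\{\lnot
p\}$. So $\CW_P$ is not monotonic. Its fixed points are $\{p\}$ and $\{\lnot
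p\}$, and neither is least.
\end{example}

We therefore drop the consistency requirement for the moment. For an
arbitrary set $I$ of literals, define
\[
S^*(I)=\gfp\bigl(S\mapsto T(I^+\cup S,I^\diamond)\bigr),\qquad
C(I)=S^*(I)\cup\lnot F_P(I).
\]
By Theorem \ref{theo:kt}, $S^*(I)$ is the greatest set satisfying
(\ref{eq:self}). Enlarging $I$ preserves (\ref{eq:self}) and enlarges
$F_P(I)$, so $C$ is monotonic. The following proposition is the main step.

\begin{proposition}\label{prop:key}
$\lfp(C)=M$.
\end{proposition}

\begin{proof}
By Theorem \ref{theo:kt} it suffices to show two facts: (a) $C(M)\subseteq
M$. (b) If $C(I)\subseteq I$, then $M\subseteq I$.

(a) By (\ref{eq:F}) and (\ref{eq:LG}) we have $F_P(M)=B_P\setminus G$. The
set $S=S^*(M)$ satisfies $S\subseteq T(L\cup S,G)$, and also
$L=T(L,G)\subseteq T(L\cup S,G)$. Hence $L\cup S\subseteq T(L\cup S,G)$, and
(\ref{eq:coind}) gives $S\subseteq\Gamma(G)=L$.

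(b) Put $X=I^+$ and $Y=I^\diamond$. Since $\Gamma(Y)=T(\Gamma(Y),Y)\subseteq
T(X\cup\Gamma(Y),Y)$, the set $\Gamma(Y)$ satisfies (\ref{eq:self}), and so
$\Gamma(Y)\subseteq S^*(I)\subseteq X$. By (\ref{eq:F}), the inclusion
$\lnot F_P(I)\subseteq I$ says that $Y\subseteq T(Y,X)$, and so
$Y\subseteq\Gamma(X)$ by (\ref{eq:coind}). As $\Gamma$ is antitonic, we
obtain
\[
Y\subseteq\Gamma(X)\subseteq\Gamma^2(Y).
\]
Thus $Y\subseteq G$ by Theorem \ref{theo:kt}, and then
$L=\Gamma(G)\subseteq\Gamma(Y)\subseteq X$. These two inclusions say that
$M\subseteq I$. \qed
\end{proof}

Below $M$, the consistency requirement turns out to make no difference.

\begin{proposition}\label{prop:agree}
The operators $\CW_P$ and $C$ agree on all subsets of $M$, and they have the
same iterates. If $\CW_P$ has a least fixed point, then it is $M$.
\end{proposition}

\begin{proof}
If $I\subseteq M$, then $S^*(I)\subseteq C(I)\subseteq C(M)=M$. So
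$S^*(I)\cup I$ is consistent, and $S_P(I)=S^*(I)$. All iterates of $C$ are
subsets of $M$, hence they are also the iterates of $\CW_P$. Finally, $M$ is
a fixed point of $\CW_P$. A least fixed point of $\CW_P$ is therefore a
subset of $M$, hence a fixed point of $C$, hence equal to $M$. \qed
\end{proof}

We can now prove the main theorem of \cite{Hit05}.

\begin{theorem}\label{theo:main}
Let $P$ be a normal logic program. The iterates $\CW_P\up\alpha$ increase
and are eventually constant. Their limit $M_P$, the \emph{maximally circular
well-founded model} of $P$, is a fixed point of $\CW_P$, and it is the least
fixed point whenever there is one. Moreover, the following hold.
\begin{enumerate}[(i)]
\item Among the models $I$ of $P$ which admit an $I$-partial level mapping
$l$ such that $P$ satisfies (CW) with respect to $I$ and $l$, the model
$M_P$ is the greatest.
\item $M_P=\lfp\left(\CGL_P^2\right)\cup
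\lnot\left(B_P\setminus\gfp\left(\CGL_P^2\right)\right)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{theo:kt} and Propositions \ref{prop:key} and
\ref{prop:agree}, the sets $I_\alpha=\CW_P\up\alpha=C\up\alpha$ increase and
reach $M$ at a countable ordinal. So $M_P=M$, which is (ii), and the claims
on fixed points follow from Proposition \ref{prop:agree}. We know that $M$
is a model, so for (i) two facts remain: (a) $M$ admits a level mapping as
required. (b) Every model $I$ which admits one is contained in $M$.

(a) For a literal $K\in M$, let $l(K)$ be the least $\alpha$ with $K\in
I_{\alpha+1}$. Since $M$ is consistent, this defines an $M$-partial level
mapping, and $I_\alpha$ consists of the literals in $M$ of level less than
$\alpha$. If $A\in M$ has level $\alpha$, then
\[
A\in S^*(I_\alpha)=T(I_\alpha^+\cup S^*(I_\alpha),I_\alpha^\diamond)
\subseteq T(I_{\alpha+1}^+,I_\alpha^\diamond).
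\]
So some clause with head $A$ has all $A_i$ in $I_{\alpha+1}$ and all $\lnot
B_j$ in $I_\alpha$, which gives (Ci). If $\lnot A\in M$ has level $\alpha$,
then $A\in F_P(I_\alpha)$, which gives (Fii).

(b) Let $P$ satisfy (CW) with respect to $I$ and $l$. Suppose that
$I\not\subseteq M$, and let $\alpha$ be the least level of a literal in
$I\setminus M$. Let $J$ be the set of literals in $I$ of level less than
$\alpha$, so that $J\subseteq M$. Let $S$ be the set of atoms in $I^+$ of
level $\alpha$. By (Ci) we have $S\subseteq T(J^+\cup S,J^\diamond)$, and
hence $S\subseteq S^*(J)$. By (Fii) we have $A\in F_P(J)$ for every $\lnot
A\in I$ of level $\alpha$. So all literals in $I$ of level $\alpha$ lie in
$C(J)\subseteq C(M)=M$, contrary to the choice of $\alpha$. \qed
\end{proof}

\section{Related Work}\label{sec:related}

The theorem, and the notions occurring in it, are Hitzler's
\cite{Hit03,Hit05}, and we know of no published proof other than his. Our
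argument for part (i) is a condensed instance of the proof scheme of Hitzler
and Wendt \cite{HW05}. Levels are taken to be stages of the iteration, and
the atoms of one level are treated together, as in \cite{Hit05}. Comparing
$I$ directly with the fixed point, rather than with each stage, follows the
treatment of the Fitting semantics in \cite{HW05}. The main saving over
\cite{Hit05} comes from Proposition \ref{prop:key}.

Separating positive from negative body atoms by a two-place operator, and
admitting inconsistent sets of literals, are techniques from the work of
Fitting \cite{Fit02} and of Denecker, Marek, and Truszczy\'nski
\cite{DMT00}. The exchange of $L$ and $G$ in Proposition \ref{prop:alt} is a
well-known property of antitonic operators, also proved in \cite{Hit05}. The
calculations in Proposition \ref{prop:key} are in the style of the standard
rules for merging nested fixed points of the same kind, see \cite{AN01}.

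Proposition \ref{prop:key} is the order dual of a known type of result. Its
proof uses only (\ref{eq:F}) and the monotonicity properties of $T$, so it
also applies to the operator $(X,Y)\mapsto B_P\setminus T(B_P\setminus
X,B_P\setminus Y)$, with (\ref{eq:F}) taken as a definition. Then $\Gamma$
becomes $Y\mapsto B_P\setminus\GL_P(B_P\setminus Y)$, where $\GL_P$ is the
Gelfond-Lifschitz operator. After the signs of all literals are reversed,
$C$ becomes the well-founded operator of \cite{GRS91}, and the proposition
becomes Van Gelder's theorem \cite{Gel89}. Algebraic accounts of the
well-founded semantics which generalize unfounded sets were given by Loyer
and Straccia \cite{LS06} over bilattices, and by Denecker and Vennekens
\cite{DV07}, who show that a class of inductive constructions converges to
the well-founded fixed point. We use none of these results, and we claim no
novelty for the abstract fact. Our contribution is the short direct argument
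and its use in proving Theorem \ref{theo:main}.

Loyer, Spyratos, and Stamate \cite{LSS00} also use greatest fixed points of
reducts to obtain a semantics which prefers truth. In their optimistic
semantics an atom heading no clause is true, whereas here it is false.

\section{Conclusions and Further Work}\label{sec:conc}

We have derived both characterizations of the maximally circular
well-founded model from the Knaster-Tarski theorem. The alternating fixed
point is identified without ordinals, and the characterization by level
mappings needs one level mapping and one minimal counterexample. The proof
also repairs the definition of the model. Without the consistency
requirement on self-founded sets, the defining operator is monotonic on all
sets of literals, its iterates are unchanged, and the model is its least
fixed point for every normal program.

Since Proposition \ref{prop:key} does not depend on the form of clause
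bodies, it may be useful for richer languages whose consequence operators
have the same monotonicity properties. Conditions (Ci) and (Fii) do depend
on that form, and would have to be adapted to each such language.

\end{document}
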